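# On Monotone Regularizers for Language Model Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) can lower the probability of a response that was reported as preferred. A fully expressive, unregularized model has no such defect at its optimum. We ask which regularizers preserve this guarantee when responses are generated token by token. Take any nonzero smooth penalty on next-token distributions, and average it over prefixes drawn from any fixed source. For responses of at least three tokens, we prove that monotonicity holds for all datasets and reference models if and only if the penalty is a multiple of the forward Kullback–Leibler (KL) divergence and the source is the reference model. This follows from a conservation law that every monotone token-level regularizer must obey. We also show that every nonzero on-policy token penalty fails on long responses, and we determine exactly which smooth $f$-divergences between response distributions are monotone. Under the usual reverse KL penalty, additional preferences for a response can take its probability from almost one to almost zero.

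## 1 Introduction

An annotator who prefers $y$ to $z$ expects the trained model to produce $y$ more often and $z$ less often. Language models do not always comply [10, 13]. Bareilles et al. [1] call this requirement *individual-probability monotonicity*. They derive it from a stronger property, *fully pairwise monotonicity*, which they establish for a model with one score per response and a quadratic penalty on the scores.

A language model is organized differently. It outputs one distribution per prefix, and its regularizers typically act on these distributions. Even when every prefix has its own parameters, such a regularizer couples all the responses that start alike. This leads to a question that does not seem to have been asked:

<p align="center"><i>Which regularizers of an autoregressive model keep preference learning monotone?</i></p>

Our contributions are the following.

- We prove that, among all token divergences and all fixed sources of prefixes, only the forward KL on the reference model's own prefixes is monotone (Theorem 2). No convexity or parametric form is assumed.
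- We derive this from a conservation law for arbitrary token-level regularizers (Theorem 1). It excludes weight decay on logits for every reference model.
- We show that no nonzero on-policy token penalty is monotone at all lengths (Theorem 3).
- We characterize the monotone $f$-divergences (Theorem 4). Some of them separate the two notions of [1].

Section 2 discusses earlier work and gives an example. Section 3 sets up the model. Section 4 contains the main result, and Section 5 treats other regularizers. Section 6 concludes. The longer proofs are in the supplemental material.

## 2 Context and Motivations

**Monotone learning rules.** Noothigattu et al. [9] studied the monotonicity of maximum likelihood estimation from comparisons. Fageot et al. proved score monotonicity for generalized Bradley–Terry models with a Gaussian prior [5], then for certain embeddings with quadratic diffusion priors [4]. Holliday et al. [7] proved that DPO over all policies, with no added penalty, is monotone in probability at every temperature. These results give sufficient conditions for zero or quadratic penalties, and treat responses as indivisible. We give necessary and sufficient conditions, for nonquadratic penalties and for responses made of tokens.

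**Regularized DPO.** The DPO loss [12] has been supplemented with a supervised term [8], a forward KL [6] and an on-policy reverse KL [14]. Penalties of these kinds are our subject. Another line of work changes the divergence in the objective from which DPO is derived [17], including to resist the decrease of preferred probabilities [11]. That changes the score function, which we keep fixed.

**A three-response example.** A regularizer alone can cause a near-total reversal.

**Proposition 1.** *Add any positive multiple of $\mathrm{KL}(\pi\|\rho)$ to the DPO loss, and let $\varepsilon>0$. There are a reference $\rho$ on three responses and datasets $\mathbf D,\mathbf D'$, involving only $y$ and $z$, with the following properties. The dataset $\mathbf D'$ is obtained from $\mathbf D$ by adding preferences for $y$ over $z$. Every minimizer satisfies $\pi(y)>1-\varepsilon$ for $\mathbf D$, and $\pi(y)<\varepsilon$ for $\mathbf D'$.*

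The proof is in Appendix A. The mechanism is that of van Fraassen's Judy Benjamin problem [16]: imposing odds between two outcomes at minimal KL cost moves mass to a third one.

## 3 Model

We fix a prompt, a finite set $\mathcal A$ of at least three responses, and a reference policy $\rho$. All policies have full support. Each can be written $\pi_s(a)\propto\rho(a)e^{s_a}$, where $s\in\mathbb R^{\mathcal A}$ is defined up to an additive constant. We write $s_{ab}=s_a-s_b$.

A dataset $\mathbf D$ assigns a real weight $N_{ab}\ge0$ to each preference "$a$ over $b$". For a fixed $\beta>0$, the learner minimizes
$$
\mathrm{Loss}(s|\mathbf D)=\mathcal R(s)+\sum_{a\ne b}N_{ab}\,\ell(s_{ab}),\qquad \ell(m)=\log(1+e^{-\beta m}).
$$

**Assumption 1.** *The regularizer $\mathcal R$ depends on $s$ only through $\pi_s$, and does not depend on $\mathbf D$. It is twice continuously differentiable and bounded below.*

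This assumption holds throughout. We call $\mathrm{KL}(\rho\|\pi)$ the *forward* KL and $\mathrm{KL}(\pi\|\rho)$ the *reverse* KL.

### 3.1 Variants of the regularizer

For language models, $\mathcal A=\mathbf A^n$, where the alphabet $\mathbf A$ has at least two tokens. We write $\pi(u)$ for the probability of starting with the prefix $u$, and $\pi(\cdot|u)$ for the next-token law. These laws can be chosen freely, one per prefix.

**Token-separable regularizers.** These have the form
$$
\mathcal R=\sum_{|u|<n}d_u\big(\pi(\cdot|u)\big),
$$
where each $d_u$ is nonnegative and $C^2$. We also view $d_u$ as a function of logits $\theta\in\mathbb R^{\mathbf A}$, through $p=\mathrm{softmax}(\theta)$. Weight decay on the logits is an example. After optimizing out their common shift, it reads $d_u(\theta)=\tau_u\min_c\|\theta-\theta_u^{\rm ref}-c\mathbf 1\|^2$ with $\tau_u>0$.

**Token divergences.** A *token divergence* is any function $d(p,q)\ge0$ of two positive token laws that is $C^2$ in $p$ and satisfies $d(q,q)=0$. Given any distribution $\nu$ on responses, possibly without full support, let
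$$
\mathcal R_{d,\nu}=\sum_{|u|<n}\nu(u)\,d\big(\pi(\cdot|u),\rho(\cdot|u)\big).
$$
Replacing $\nu(u)$ by $\pi(u)$ gives the *on-policy* penalty $\mathcal R_d^{\rm on}$.

**Response-level divergences.** For any finite $\mathcal A$, let $\mathcal R_f=\sum_a\rho(a)f(\pi(a)/\rho(a))$, where $f$ is $C^2$ on $(0,\infty)$, $f''>0$ and $f(1)=0$.

## 4 Token-Level Regularization

### 4.1 Defining monotonicity

The next definition adapts those of [1].

**Definition 1.** *Let $\mathbf D'$ be obtained from $\mathbf D$ by increasing $N_{yz}$, and suppose that the two losses have unique minimizers $\pi_s$ and $\pi_{s'}$. The regularizer is* individual-probability monotone *if, in all such cases,*
$$
\pi_{s'}(y)\ge\pi_s(y)\quad\text{and}\quad\pi_{s'}(z)\le\pi_s(z).
$$
*It is* fully pairwise monotone *if, in all such cases, $s'_{yw}\ge s_{yw}$ and $s'_{wz}\ge s_{wz}$ for every $w$.*

The second property implies the first, by the softmax formula [1, Proposition 3]. The restriction to unique minimizers strengthens our negative results, since none of them can rely on tie-breaking. As weights are real, multiplying $\mathcal R$ by a positive constant affects neither property.

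### 4.2 A test for monotonicity

Fix $s$, let $\pi=\pi_s$, and partition $\mathcal A$ into nonempty sets $Y,Z,W$. Define
$$
G(\xi,\zeta)=\mathcal R(s+\xi\mathbf 1_W+\zeta\mathbf 1_Z).
$$
Subscripts of $G$ denote derivatives at the origin. Set $\omega(\xi)=\min(\xi^2,|\xi|)$, and let $\kappa(G)$ be the least $K\ge0$ such that
$$
G(\xi,0)\ge G(0,0)+G_\xi\,\xi-K\omega(\xi)\quad\text{for all }\xi.
$$
It is finite under Assumption 1.

**Lemma 1.** *There is a constant $C_\beta$, depending only on $\beta$, such that individual-probability monotonicity implies*
$$
\pi(W)\,G_{\xi\zeta}\le\pi(Z)\Big(G_{\xi\xi}+C_\beta\big(|G_\xi|+\kappa(G)\big)\Big).\tag{1}
$$
*Fully pairwise monotonicity implies $G_{\xi\zeta}\le0$.*

*Proof sketch.* Heavy comparisons make the three blocks rigid and tie $Z$ to $Y$. Between $Y$ and $W$, we use just enough data to keep the global minimum near $s$. We then add a small preference for some $y\in Y$ over some $z\in Z$. See Appendix B. ∎

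The lemma settles the stronger notion. Sufficiency below is the classical lattice argument of Topkis [15].

**Proposition 2.** *A regularizer is fully pairwise monotone if and only if $\partial_a\partial_b\mathcal R\le0$ everywhere, for all $a\ne b$.*

*Proof.* For necessity, apply Lemma 1 with $Z=\{a\}$ and $W=\{b\}$.

Conversely, $F=\mathrm{Loss}(\cdot|\mathbf D)$ has nonpositive mixed derivatives, so $F(s\wedge s')+F(s\vee s')\le F(s)+F(s')$. Since $s$ minimizes $F$, both $F(s\wedge s')$ and $F(s\vee s')$ are at most $F(s')$. Normalize $s_y=s'_y=0$. The added loss term is no larger at $s\wedge s'$ than at $s'$, so uniqueness gives $s'=s\wedge s'$. Thus $s'_{yw}\ge s_{yw}$ for all $w$. Normalizing $s_z=s_z'=0$ and using $s\vee s'$ gives the other inequalities. ∎

For instance, the forward KL equals $\log\sum_a\rho(a)e^{s_a}-\sum_a\rho(a)s_a$, so it is fully pairwise monotone. It is also coercive and strictly convex modulo constants, so every dataset then has a unique minimizer.

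### 4.3 A conservation law

For a token-separable regularizer, define the *pseudo-count* of the token $j$ after the prefix $u$ by
$$
L_{uj}=\sup_\theta\ \liminf_{t\to\infty}\frac{d_u(\theta-te_j)}{t}\in[0,\infty].
$$
It measures how strongly the penalty resists the suppression of that token. For a cross-entropy $d_u=-\sum_j\alpha_j\log p_j$, we have $L_{uj}=\alpha_j$.

**Theorem 1.** *Let a token-separable regularizer be individual-probability monotone, and let $v$ be a prefix with $2\le|v|<n$. Then $L_v$ is finite, $d_v$ is convex in the logits, and*
$$
L_v\le\sum_{j\in\mathbf A}L_{vj}.\tag{2}
$$
*If equality holds, then $d_v(p)=-\sum_jL_{vj}\log p_j$ up to an additive constant.*

*Proof sketch.* We make $v$ rare, which makes the right side of (1) negligible. The penalty at the parent of $v$ then pushes the total mass of $v$ upward with force $L_v$. Under this force, lowering one continuation of $v$ raises the others. The penalty $d_v$ must offset this effect, which requires $\partial_i\partial_kd_v\le-L_vp_ip_k$ for $i\neq k$. All the claims follow from this inequality. See Appendix C. ∎

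Inequality (2) cannot be improved. Suppose that every $d_u$ is a cross-entropy, as for the tree-structured Dirichlet priors of [3]. Let $Q_u(s)$ be the sum of $\rho(a)e^{s_a}$ over the responses starting with $u$, and set $L_\emptyset=0$. Since $\pi(j|u)=Q_{uj}/Q_u$,
$$
\mathcal R=\sum_{|u|<n}\Big(\sum_jL_{uj}-L_u\Big)\log Q_u(s)-\sum_{a\in\mathcal A}L_as_a+\text{const}.\tag{3}
$$
By Proposition 2, this regularizer is fully pairwise monotone whenever (2) holds for all $1\le |v|<n$.

**Corollary 1.** *Let $n\ge3$. For every reference and all positive prefix weights, weight decay on logits is not individual-probability monotone. Neither are the per-token reverse KL, Pearson $\chi^2$, squared Hellinger and Jensen–Shannon penalties.*

*Proof.* Weight decay has infinite pseudo-counts. The other penalties are bounded and nonconstant functions of the logits, so they are not convex. ∎

### 4.4 Only the forward KL is monotone

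**Theorem 2.** *Fix $n\ge3$ and a token divergence $d\not\equiv0$. For each reference $\rho$, let $\nu_\rho$ be any distribution on responses. The following are equivalent.*

1. *$\mathcal R_{d,\nu_\rho}$ is individual-probability monotone for every $\rho$.*
2. *$\mathcal R_{d,\nu_\rho}$ is fully pairwise monotone for every $\rho$.*
3. *There is $c>0$ such that $d(p,q)=c\,\mathrm{KL}(q\|p)$, and $\nu_\rho(u)=\rho(u)$ for all $\rho$ and all $|u|<n$.*

*In that case, $\mathcal R_{d,\nu_\rho}=c\,\mathrm{KL}(\rho\|\pi)$.*

*Proof sketch.* For a reference with independent, identically distributed tokens, the total pseudo-count is the same at every position. Hence (2) must be an equality, which makes $d$ a cross-entropy. Other references then determine $c$ and $\nu_\rho$. See Appendix D. ∎

The theorem already applies to the eight responses made of three binary tokens. Its proof also distinguishes two ways of estimating the forward KL from a fixed corpus $\nu$.

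**Corollary 2.** *Fix $n\ge3$, $\rho$ and $\nu$. The per-token forward KL on the prefixes of $\nu$ is individual-probability monotone if and only if $\nu(u)=\rho(u)$ for all $|u|<n$. The supervised loss $-\sum_a\nu(a)\log\pi(a)$ is always fully pairwise monotone.*

*Proof.* Steps 3 and 4 of Appendix D give necessity for a fixed $\rho$. The positive claims follow from Proposition 2. ∎

## 5 Other Forms of Regularization

### 5.1 On-policy penalties

Drawing the prefixes from the trained policy leaves no monotone choice.

**Theorem 3.** *For every token divergence $d\not\equiv0$ and all sufficiently large $n$, there is a reference for which $\mathcal R_d^{\rm on}$ is not individual-probability monotone.*

*Proof sketch.* Seen from the first two tokens, the penalty on the later ones is a large linear function of the policy. We choose this function so that it violates (1). See Appendix E. ∎

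### 5.2 Response-level divergences

Penalties on whole responses allow more freedom.

**Theorem 4.** *Let $|\mathcal A|\ge4$ and $\chi(r)=rf'(r)$. Then $\mathcal R_f$ is individual-probability monotone for every reference if and only if there are $\gamma_0,\gamma_1\in\mathbb R$ such that*
$$
\chi'(r)\ge\gamma_0\quad\text{and}\quad\chi(r)\le\gamma_0+\gamma_1(r-1)\qquad\text{for all }r>0.\tag{4}
$$
*In that case, every dataset has a unique minimizer.*

*Proof sketch.* Necessity follows from (1) with $Y$ and $Z$ rare. For sufficiency, we sum the optimality conditions over the responses that gain mass, and then over those that lose mass. See Appendix F. ∎

The $\alpha$-divergences are given by $f''(r)=r^{\alpha-2}$. They include the forward KL ($\alpha=0$), the squared Hellinger distance ($\alpha=1/2$) and the reverse KL ($\alpha=1$).

**Corollary 3.** *Let $|\mathcal A|\ge4$. The $\alpha$-divergence is individual-probability monotone for every reference exactly when $\alpha\le0$. It is fully pairwise monotone for every reference exactly when $-1\le\alpha\le0$.*

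The proof is also in Appendix F. Thus the converse of [1, Proposition 3] fails for response-level penalties, although it holds in the setting of Theorem 2.

## 6 Conclusion

Among token divergences averaged over a fixed source, monotonicity determines the regularizer up to scale. It must be the forward KL on the reference model's own prefixes. When only a fixed sample from the reference is available, the supervised loss on that sample keeps the guarantee exactly.

**Limitations.** We study exact minimizers of fully expressive models. Our negative results therefore need neither parameter sharing nor optimization error, but our positive results do not protect against these. Apart from Proposition 1, the counterexamples establish the sign of a violation and not its size. We do not characterize all individual-probability monotone token-separable regularizers, and we leave Theorem 2 open for $n=2$.

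# Supplemental material

## A Proof of Proposition 1

Let $\mathcal A=\{y,z,w\}$ and write $\pi=(xt,(1-x)t,1-t)$. Comparisons between $y$ and $z$ depend only on $x$. Moreover,
$$
\mathrm{KL}(\pi\|\rho)=t\log\frac{t}{E(x)}+(1-t)\log\frac{1-t}{\rho(w)},\qquad E(x)=\Big(\frac{\rho(y)}x\Big)^x\Big(\frac{\rho(z)}{1-x}\Big)^{1-x}.
$$
Minimizing over $t$ gives the bounded value $-\log(E(x)+\rho(w))$, with
$$
\pi(y)=\frac{xE(x)}{E(x)+\rho(w)}.
$$

Take $0<\eta<\min(\varepsilon,1)$ and $\rho\propto(\eta\delta,1,\delta)$. At $x_1=1-\eta$, we have $E(x_1)/\rho(w)\ge\eta\delta^{-\eta}$. Hence $\pi(y)>1-\varepsilon$ for small $\delta$. Fix such a $\delta$. As $x\to1$, $\pi(y)$ tends to $\eta/(1+\eta)$, so $\pi(y)<\varepsilon$ at some $x_2>x_1$.

Let $m_1<m_2$ be the values of $s_{yz}$ at $x_1$ and $x_2$. For $i=1,2$, take $N_{zy}=M$ and $N_{yz}=Me^{\beta m_i}$. The data term is $M$ times a coercive function of $s_{yz}$ with unique minimum $m_i$. So minimizers exist, and their $x$ tends to $x_i$ as $M\to\infty$. Any large $M$ gives the required datasets. ∎

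## B Proof of Lemma 1

We first record two properties of $\kappa$. It is subadditive and positively homogeneous. Also, if $\varphi=G(\cdot,0)$ is nonnegative, then for every $A\ge1$,
$$
\kappa(G)\le A\sup_{|\xi|\le A}|\varphi''(\xi)|+|\varphi'(0)|+\varphi(0)/A.\tag{5}
$$
This follows from Taylor's formula for $|\xi|\le A$, and from nonnegativity for $|\xi|>A$. In particular, if nonnegative functions $\varphi$ converge to a constant in $C^2$ on compact sets, then $G_\xi$, $G_{\xi\xi}$ and $\kappa(G)$ all tend to zero.

Pick $y\in Y$, $z\in Z$ and $w\in W$. Modulo constants, write each score vector as
$$
s+\xi\mathbf 1_W+\zeta\mathbf 1_Z+\sum_{a\notin\{y,z,w\}}x_ae_a.
$$
Consider the spanning tree with edges $yw$, $yz$, and an edge from each other response to the chosen member of its block. The score difference on each edge depends on exactly one coordinate. We place data only on these edges.

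**Step 1: the edge $yw$.** With $m=s_{wy}$, this edge contributes
$$
h(\xi)=N_{wy}\,\ell(m+\xi)+N_{yw}\,\ell(-m-\xi).
$$
Given $\phi>0$, choose the weights so that $\phi_+=N_{wy}|\ell'(m)|$ and $\phi_-=N_{yw}|\ell'(-m)|$ satisfy $\phi_+-\phi_-=G_\xi$ and $\min(\phi_+,\phi_-)=\phi$. Since $\ell''\le\beta|\ell'|$,
$$
h'(0)=-G_\xi,\qquad h''(0)\le\beta(2\phi+|G_\xi|).\tag{6}
$$
For $m\ge0$, the quantity
$$
\frac{\ell'(m+\xi)-\ell'(m)}{|\ell'(m)|}=\frac{e^{\beta\xi}-1}{e^{\beta\xi}+e^{-\beta m}}
$$
has the sign of $\xi$ and absolute value at least $|\tanh(\beta\xi/2)|$. Integrating, and using the convexity of the other term of $h$, we get
$$
h(\xi)\ge h(0)+h'(0)\xi+c_\beta\phi\,\omega(\xi)
$$
for some $c_\beta>0$ depending only on $\beta$. For $m<0$, exchange the roles of the two terms.

Fix $\eta>0$ and take $\phi=(\kappa(G)+\eta)/c_\beta$. Then
$$
G(\xi,0)+h(\xi)\ge G(0,0)+h(0)+\eta\,\omega(\xi).\tag{7}
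$$
In particular, $B:=G_{\xi\xi}+h''(0)\ge2\eta$.

**Step 2: the other edges.** On every other edge, in both orientations, set $N_{ab}=M/(1+e^{-\beta s_{ab}})$. The edge contributes $M$ times a coercive function of its coordinate, with positive second derivative and minimum at $0$. Finally, add a weight $\varepsilon\in[0,1]$ to $N_{yz}$.

The loss is coercive, so it has minimizers. Compare their loss with the loss at the origin. As $M\to\infty$, this shows that $\zeta$ and all $x_a$ tend to zero and that $\xi$ stays bounded. By (7), $\xi$ then tends to zero too. These limits are uniform in $\varepsilon$.

On a small fixed ball around the origin, the $\xi\xi$ entry of the Hessian is at least $\eta$. The other diagonal entries grow linearly in $M$, and the off-diagonal entries are bounded. For large $M$, the Hessian is therefore positive definite on this ball, which contains all minimizers. So the minimizer is unique. By the implicit function theorem, it is differentiable in $\varepsilon$.

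**Step 3: the direction of motion.** Let $v_M$ be the derivative of the minimizer at $\varepsilon=0$, and $H_M$ the Hessian there. Then $H_Mv_M$ is a negative multiple of $e_\zeta$. Since $H_M$ is positive definite, $(v_M)_\zeta<0$.

Let $v$ be a limit point of $v_M/\|v_M\|$. The row of the linear system indexed by $x_a$ has a diverging diagonal entry, so $v_a=0$. The row indexed by $\xi$ gives $Bv_\xi+G_{\xi\zeta}v_\zeta=0$. As $\|v\|=1$, it follows that
$$
v_\zeta<0,\qquad v_\xi=G_{\xi\zeta}|v_\zeta|/B.
$$

Under individual-probability monotonicity, the derivative of $\log\pi(y)$ along $v_M$ is nonnegative. In the limit, $-\pi(W)v_\xi-\pi(Z)v_\zeta\ge0$, that is, $\pi(W)G_{\xi\zeta}\le\pi(Z)B$. Using (6) and letting $\eta\to0$ proves (1).

Under fully pairwise monotonicity, $s_{yw}$ cannot decrease. Hence $v_\xi\le0$ and $G_{\xi\zeta}\le0$. ∎

## C Proof of Theorem 1

The penalties need not be convex, so the test must be applied at well-chosen points. We find them by a smooth perturbation in the spirit of [2].

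**Lemma 2.** *Let $g:\mathbb R\to[0,\infty)$ be $C^2$, and let $\Lambda=\liminf_{t\to\infty}g(t)/t$. There is a sequence of points $t\to\infty$ along which $g'(t)\ge-\frac12$, $g''(t)\ge-\frac12$, $\liminf\,(g'(t)+g''(t))\ge\Lambda$, and*
$$
g(t+\Delta)\ge g(t)+g'(t)\Delta-\omega(\Delta)\quad\text{for all }\Delta.\tag{8}
$$

*Proof.* If $\Lambda=\infty$, let $t_m$ minimize the coercive function $g(t)-mt$, for $m\ge1$. Then $g'(t_m)=m$, $g''(t_m)\ge0$, and (8) holds. For every $A$ we have $t_m\ge A-g(A)/m$, so $t_m\to\infty$.

If $\Lambda<\infty$, fix $0<\epsilon\le\frac12$ and let $T\to\infty$ with $g(T)/T\to\Lambda$. The function
$$
t\mapsto g(t)-\Lambda t+\epsilon\log\cosh(t-T)
$$
is coercive, and its value at $T$ is $o(T)$. For fixed $A>0$, it is at least $-\Lambda A+\epsilon(T-A-\log2)$ on $t\le A$. So its minimizers tend to infinity. At a minimizer, $g'\ge\Lambda-\epsilon$ and $g''\ge-\epsilon$. Inequality (8) holds there because $\log\cosh$ exceeds each of its tangents by at most $2\omega(\Delta)$ at displacement $\Delta$. A diagonal choice with $\epsilon\to0$ concludes. ∎

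**Step 1: the test.** Write $v=uj$, so that $u$ is nonempty. Fix distinct tokens $i,k$ and logit vectors $\theta,\vartheta$, and let $p=\mathrm{softmax}(\vartheta)$. Consider the policy with logits $\vartheta$ at $v$, logits $\theta-te_j$ at $u$, and uniform laws at all other prefixes. Let $x=\pi(j|u)=O(e^{-t})$. Define the blocks as follows.

- $Z$ contains the responses starting with $vi$.
- $W$ contains those starting with $vk$, and all those not starting with $u$.
- $Y$ contains the rest. It is nonempty because $u$ has a child other than $v$.

Then $\pi(Z)\le x$ and $\pi(W)\ge\frac12$.

The shifts $(\xi,\zeta)$ change only the next-token laws at $v$ and at its ancestors. At $v$, the logits become $\vartheta+\xi e_k+\zeta e_i$. At $u$, the logit of $j$ increases by
$$
V=\log\big(1+p_k(e^\xi-1)+p_i(e^\zeta-1)\big).
$$
The laws at the strict ancestors of $u$ depend only on the change in the log-odds of $u$, which is
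$$
U=\log\big(1+x(e^V-1)\big)-\xi.
$$
Therefore, up to an additive constant,
$$
G(\xi,\zeta)=d_v(\vartheta+\xi e_k+\zeta e_i)+g(t-V)+J(U).
$$
Here $g(t)=d_u(\theta-te_j)$, and $J\ge0$ is a $C^2$ function that does not depend on $t$.

**Step 2: the estimates.** Take $t$ along the sequence of Lemma 2. Below, $g'$ and $g''$ are evaluated at $t$, and $C$ denotes constants independent of $t$.

At the origin, $V_\xi=p_k$, $V_\zeta=p_i$ and $V_{\xi\zeta}=-p_ip_k$, while $U_\zeta$ and $U_{\xi\zeta}$ are $O(x)$. Hence
$$
G_{\xi\zeta}=\partial_i\partial_kd_v(\vartheta)+p_ip_k(g'+g'')+O(x),
$$
and $|G_\xi|+|G_{\xi\xi}|\le C(1+|g'|+|g''|)$.

By (5) with $A=1$, the terms $d_v$ and $J$ contribute at most $C$ to $\kappa(G)$. For $\zeta=0$, we have $|V|\le|\xi|$ and $0\le V-p_k\xi\le\omega(\xi)$. So (8) gives
$$
g(t-V)\ge g(t)-g'p_k\xi-(1+|g'|)\,\omega(\xi).
$$
Thus $\kappa(G)\le C(1+|g'|)$.

Since $g',g''\ge-\frac12$, we have $|g'|+|g''|\le g'+g''+2$. Inequality (1) now yields
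$$
\partial_i\partial_kd_v(\vartheta)+(p_ip_k-Ce^{-t})(g'+g'')\le Ce^{-t}.
$$
Let $t\to\infty$, and then take the supremum over $\theta$. We obtain $L_v<\infty$ and
$$
\partial_i\partial_kd_v(\vartheta)\le-L_v\,p_ip_k\qquad\text{for all }\vartheta\text{ and all }i\ne k.\tag{9}
$$

**Step 3: conservation.** Let $S(\vartheta)=\log\sum_je^{\vartheta_j}$ and $\psi=d_v-L_vS$. By (9), the Hessian of $\psi$ has nonpositive off-diagonal entries. Since $d_v$ is invariant under common shifts, $\sum_j\partial_j\psi=-L_v$, so the rows of this Hessian sum to zero. It is thus a graph Laplacian. Hence $\psi$ is convex, and so is $d_v=\psi+L_vS$.

For any token $j$, convexity gives $\psi(\vartheta-te_j)\ge\psi(\vartheta)-t\,\partial_j\psi(\vartheta)$. Moreover, $S(\vartheta-te_j)$ stays bounded as $t\to\infty$. Therefore
$$
L_{vj}\ge-\partial_j\psi(\vartheta)\quad\text{for all }j\text{ and }\vartheta.
$$
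Summing over $j$ proves (2). If (2) is an equality, then $\partial_j\psi\equiv-L_{vj}$ for every $j$. Up to a constant, $d_v$ then equals $L_vS-\sum_jL_{vj}\vartheta_j=-\sum_jL_{vj}\log p_j$. ∎

## D Proof of Theorem 2

Under condition 3, the chain rule for the KL divergence gives $\mathcal R_{d,\nu_\rho}=c\,\mathrm{KL}(\rho\|\pi)$. Proposition 2 then gives condition 2, which implies condition 1. We now assume condition 1 and write $\nu=\nu_\rho$.

**Step 1: the form of $d$.** Fix $q$, and let $\rho(\cdot|u)=q$ for all $u$. Let $l_j$ be the pseudo-counts of $d(\cdot,q)$, so that $L_{uj}=\nu(u)l_j$ whenever $\nu(u)>0$, and $L_{uj}=0$ otherwise. Some prefix of length one has positive weight, so Theorem 1 shows that every $l_j$ is finite.

Sum (2) over all $v$ of length two. Both sides equal $\sum_jl_j$, so each of these inequalities is an equality. Choosing $v$ with $\nu(v)>0$ gives $d(p,q)=-\sum_jl_j\log p_j+\text{const}$. This function has minimum zero at $p=q$. Hence $l_j=c(q)q_j$ for some $c(q)\ge0$, and $d(p,q)=c(q)\,\mathrm{KL}(q\|p)$.

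**Step 2: the constant.** Let $\rho(\cdot|u)=q$ for $|u|\le1$, and $\rho(\cdot|u)=q'$ otherwise. Summing (2) over $|v|=2$ gives $c(q)\le c(q')$. As $q$ and $q'$ are arbitrary, $c$ is constant. It is positive because $d\not\equiv0$.

**Step 3: the later tokens.** Fix any $\rho$. Now $L_{uj}=c\,\nu(u)\rho(j|u)$. For $1\le|u|\le n-2$, inequality (2) reads $\nu(u)\rho(j|u)\le\nu(uj)$. Both sides sum over $j$ to $\nu(u)$, so equality holds.

**Step 4: the first token.** By Step 3 and (3),
$$
\mathcal R/c=\log Q_\emptyset+\sum_{j\in\mathbf A}\big(\nu(j)-\rho(j)\big)\log Q_j+\text{an affine function of }s.
$$
Suppose that $\nu(j)<\rho(j)$ for some $j$. Pick distinct responses $z,w$ starting with $j$. Let $Z=\{z\}$, let $W$ consist of $w$ and all responses not starting with $j$, and let $Y$ be the nonempty remainder. Keep the policy conditional on $j$ fixed, and let $\pi(j)\to0$. Then $\pi(W)\to1$, $\pi(Z)\to0$, and
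$$
G_{\xi\zeta}\to c\,\big(\rho(j)-\nu(j)\big)\,\pi(z|j)\,\pi(w|j)>0.
$$
Each $\log Q_u$ has first and second derivatives in $\xi$ bounded by $1$ on all of $\mathbb R$. So $G_\xi$, $G_{\xi\xi}$ and $\kappa(G)$ stay bounded, which contradicts (1).

Thus $\nu(j)\ge\rho(j)$ for all $j$, and equality follows by summation. Together with Step 3, this gives $\nu(u)=\rho(u)$ for all $|u|<n$. ∎

## E Proof of Theorem 3

Choose $p,q$ with $\delta=d(p,q)>0$, and let the reference have independent tokens of law $q$. Fix tokens $i\ne j$. Let $W$ contain the responses starting with $j$, let $Z$ contain those starting with $ii$, and let $Y$ be the rest. After the first two tokens, let the policy use the law $p$ inside $W$ and the law $q$ elsewhere.

The shifts $(\xi,\zeta)$ affect only the law of the first two tokens. Hence
$$
G=G^0+(n-2)\,\delta\,G^1,
$$
where $G^0\ge0$ does not depend on $n$, and $G^1$ is the probability of $W$ after the shifts. Differentiation gives
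$$
G^1_{\xi\zeta}=\pi(Z)\pi(W)\big(2\pi(W)-1\big).
$$

As $\pi(W)\to1$, the ratio $G^1_{\xi\zeta}/\pi(Z)$ tends to $1$, while $G^1(\cdot,0)$ tends to the constant $1$ in $C^2$ on compact sets. By the remark after (5), we can fix the law of the first two tokens so that $G^1$ strictly violates (1).

The left side of (1) minus its right side is superadditive and positively homogeneous in $G$. It is finite for $G^0$ and positive for $G^1$. It is therefore positive for $G$ when $n$ is large. ∎

## F Proofs of Theorem 4 and Corollary 3

Write $r_a=\pi(a)/\rho(a)$ and $\lambda=\sum_a\rho(a)\chi(r_a)$. Since $\partial_br_a=r_a(\mathbf 1_{a=b}-\pi(b))$,
$$
\partial_a\mathcal R_f=\rho(a)\chi(r_a)-\lambda\pi(a).\tag{10}
$$

**Necessity.** Let $Y=\{y\}$, $Z=\{z\}$, and let $W$ be the rest. Fix $r>0$ and positive laws $\bar\pi,\bar\rho$ on $W$. Set $\rho(y)=\rho(z)=\eta$ and $\pi(y)=\pi(z)=r\eta$. On $W$, take $\rho\propto\bar\rho$ and $\pi\propto\bar\pi$.

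As $\eta\to0$, the nonnegative function $G(\cdot,0)$ converges to a constant in $C^2$ on compact sets. Also $\partial_\xi\lambda\to0$, and $\lambda\to\bar\lambda=\sum_{a\in W}\bar\rho(a)\chi(\bar\pi(a)/\bar\rho(a))$. Differentiating (10) for $a=z$ gives
$$
\frac{G_{\xi\zeta}}{\pi(z)}=\pi(W)\big(\lambda-\chi'(r)\big)-\partial_\xi\lambda\ \longrightarrow\ \bar\lambda-\chi'(r).
$$
By (1) and the remark after (5), $\bar\lambda\le\chi'(r)$.

Thus $\gamma_0=\inf\chi'$ is finite and bounds every $\bar\lambda$ from above. Taking $\bar\pi=\bar\rho$ gives $\chi(1)\le\gamma_0$. Since $|W|\ge2$, the ratio $\bar\pi/\bar\rho$ can also take any two values $r_1<1<r_2$, which gives
$$
\frac{\chi(r_2)-\gamma_0}{r_2-1}\le\frac{\gamma_0-\chi(r_1)}{1-r_1}.
$$
Any $\gamma_1$ between the supremum of the left side and the infimum of the right side satisfies (4).

**Sufficiency.** Adding a multiple of $r-1$ to $f$ changes neither $\mathcal R_f$ nor the existence of $\gamma_0,\gamma_1$. So assume $f'(1)=0$. Then $f\ge0$ and $\gamma_0\ge\chi(1)=0$. Hence $\chi(r)\le\chi(\frac12)<0$ for $r\le\frac12$, and $f(r)\to\infty$ as $r\to0$. Minimizers therefore exist.

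Let $s$ and $s'$ be stationary points for $\mathbf D$ and $\mathbf D'$, with associated quantities $(\pi,r,\lambda)$ and $(\pi',r',\lambda')$. Averaging (4) under $\rho$ gives $\lambda\le\gamma_0$, so $\chi_\lambda(r)=\chi(r)-\lambda r$ is nondecreasing. Let $E$ be the data term of $\mathbf D$. Subtracting the stationarity equations gives, for some $\tau>0$,
$$
\rho(a)\big[\chi_\lambda(r'_a)-\chi_\lambda(r_a)\big]+\partial_aE(s')-\partial_aE(s)=(\lambda'-\lambda)\pi'(a)+\tau(\mathbf 1_{a=y}-\mathbf 1_{a=z}).\tag{11}
$$

Let $S_+=\{\pi'>\pi\}$ and $S_-=\{\pi'<\pi\}$. Both sets are nonempty unless $\pi'=\pi$. The sum of the left side of (11) over $S_+$ is nonnegative. Indeed, comparisons inside $S_+$ cancel, every score difference across its boundary has moved in favor of $S_+$, and $\ell$ is convex. Likewise, the sum over $S_-$ is nonpositive.

Suppose that $y\in S_-$. Summing (11) over $S_+$ gives $\lambda'\ge\lambda$. The sum of the right side over $S_-$ is then nonnegative, so the sum of the left side over $S_-$ vanishes. This has two consequences:

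- $\chi_\lambda$ is constant on $[r'_a,r_a]$ for every $a\in S_-$;
- no comparison of $\mathbf D$ crosses the boundary of $S_-$, since $\ell$ is strictly convex.

By the second point, summing the stationarity equations of $\mathbf D$ over $S_-$ gives $\sum_{a\in S_-}\pi(a)(f'(r_a)-\lambda)=0$. So some $a\in S_-$ has $f'(r_a)\ge\lambda$. For this $a$,
$$
\chi_\lambda'(r_a)=f'(r_a)-\lambda+r_af''(r_a)>0,
$$
which contradicts the first point. Thus $\pi'(y)\ge\pi(y)$. Exchanging $S_+$ and $S_-$ and reversing the signs shows that $\pi'(z)\le\pi(z)$.

Finally, take $\mathbf D'=\mathbf D$ and $\tau=0$. The same argument gives a contradiction whenever $S_-$ is nonempty, so the minimizer is unique. ∎

**Proof of Corollary 3.** For $\alpha\ne1$, we may take $\chi(r)=r^\alpha/(\alpha-1)$. For $\alpha=1$, we may take $\chi(r)=r\log r$.

If $\alpha\le0$, then (4) holds with $\gamma_0=\gamma_1=0$. If $0<\alpha\le1$, then $\chi'(r)\to-\infty$ as $r\to0$. If $\alpha>1$, then $\chi$ is superlinear. This proves the first claim.

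For the second claim, let $\alpha\le0$. Differentiating (10) gives, for $a\ne b$,
$$
\frac{\partial_a\partial_b\mathcal R_f}{\pi(a)\pi(b)}=\frac{\alpha+1}{\alpha-1}\sum_w\rho(w)r_w^\alpha-\frac{\alpha}{\alpha-1}\big(r_a^{\alpha-1}+r_b^{\alpha-1}\big).
$$
This is nonpositive for $-1\le\alpha\le0$. For $\alpha<-1$, Jensen's inequality bounds the first term below by $(\alpha+1)/(\alpha-1)>0$. The second term vanishes as $\rho(a),\rho(b)\to0$ with $\pi$ fixed. Proposition 2 concludes. ∎
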